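# When the Variational Gaussian Approximation Is Exact: Smooth Mean-Field Networks of Any Width on General Light-Tailed Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The variational Gaussian approximation (VGA) of the replica method predicts learning curves of parametric models without assuming a solvable data distribution. We prove that it is asymptotically exact, at zero temperature and in the three senses below, for a class of nonlinear models. The class contains networks of fixed depth and arbitrary widths in the mean-field normalization, with smooth bounded activations and smoothly bounded weights above the first layer. It suffices that the inputs have dimension and squared norm at most proportional to the sample size, and uniformly sub-Gaussian one-dimensional projections. Their coordinates may be arbitrarily dependent, and no teacher is assumed. First, a dynamical version of the VGA gives the training and prediction errors after any fixed number of gradient steps. Second, every regular solution of the static VGA that satisfies the replicon condition is realized by approximate critical points of the empirical risk. Third, the VGA gives the errors of the global minimizer when the weight decay exceeds a threshold independent of sample size and width. For convex losses of bounded rank, any positive weight decay suffices.

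## I. Introduction

Since the early work on learning from examples [1], the replica method has given sharp learning curves at the price of idealized data. Malzahn and Opper [2] replaced this idealization by a variational approximation for kernel methods. Takahashi [3] carried their approach to parameter space, obtaining stationarity conditions for an arbitrary loss and an arbitrary data distribution. That work tested the conditions on linear regression and named multilayer networks as the natural next target. It left open whether they describe a nonlinear model correctly in high dimension.

Rigorous results for nonlinear models use much more structure in the data. The static theory of multi-index models assumes Gaussian inputs and a fixed number of indices [4]. The dynamical mean-field equations [5] have been proved for inputs that are Gaussian or have independent entries, again at fixed width [6–8]. Their large-width behavior has been studied by physics methods [9]. Universality theorems transfer Gaussian results to data whose relevant projections are asymptotically normal [10]. Recent work goes beyond universality, for convex problems with a linear predictor [11, 12]. Mean-field limits of wide networks [13] allow general data, but do not carry out the average over a training set whose size is comparable to the input dimension.

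In this work, we treat nonlinear models, unbounded width and general data together. We assume no independence of coordinates, no central limit theorem for projections, and no concentration of norms or quadratic forms. The Hessian of a single loss term may have unbounded rank. The Gaussian law in the VGA comes from the sum over training examples, so the inputs need not resemble Gaussian vectors.

The proof takes the grand canonical formalism of [2, 3] literally and treats the training set as a Poisson process. The empirical gradient then splits exactly into a Skorohod integral and a population term. The first is asymptotically Gaussian and gives the quenched covariance. The second is asymptotically affine and gives the susceptibility. We borrow leave-one-out perturbation [14], the Malliavin–Stein method on Poisson space [15], Bolthausen's iteration started at a fixed point [16], and the use of such an iteration to locate a convex minimizer [17]. A dynamical Gaussian approximation for random feature regression appears in [18].

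Section II gives the setup, Section III the VGA, and Section IV the results. Sections V and VI contain the proofs. Section VII verifies the assumptions for neural networks, and Section VIII concludes.

## II. Setup

The parameter consists of $k$ blocks, called units, with weights $\mu_j>0$ that sum to one. We equip $\Theta=(\mathbb R^d)^k$ and $\mathcal E=(\mathbb R^P)^k$ with the inner product $\langle u,v\rangle=\sum_j\mu_j\,u_j\cdot v_j$ and its norm $\|\cdot\|$. Gradients, adjoints and covariances refer to this inner product, and $v\otimes w$ is the operator $u\mapsto\langle w,u\rangle v$. We write $|\cdot|$ for the Euclidean or operator norm of a single block.

A data point $z$ determines a matrix $x\in\mathbb R^{P\times d}$ and a function $\ell_z:\mathcal E\to\mathbb R$. Put $X_z\theta=(x\theta_j)_{j\le k}$. For i.i.d. data $z_1,\dots,z_n\sim p_{\rm data}$ and $\lambda>0$, the Hamiltonian is
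$$
\mathcal L(\theta)=\sum_{i=1}^n\ell_{z_i}(X_{z_i}\theta)+\frac\lambda2\|\theta\|^2 .
$$
The numbers $P$, $\lambda$ and the constants in our assumptions are fixed. Everything else, including $d$, $k$ and $p_{\rm data}$, may depend on $n$. All further constants depend only on the fixed ones, and on the number of iterations where there is one.

**Assumption 1 (data).** There are constants $K,K_p$ such that $|x|^2\le K$ almost surely, $n\,\mathbb E\,x^\top x\preceq K I$, and for all $p\ge2$ and $v\in\mathbb R^d$,
$$
(\mathbb E|xv|^p)^{1/p}\le K_p n^{-1/2}|v|,\qquad
\mathbb P\Big(\Big|\sum_{i\le 2n}x_i^\top x_i\Big|>K\Big)\le K_pn^{-p}.
$$

For a family of smooth functions $\phi_z$ on finitely many copies of $\mathcal E$, define
$$
[\phi]_r=\sup_z|\phi_z(0)|+\sum_{s=1}^r\ \sum_{\iota_1,\dots,\iota_s}\ \sup_{z,h}|\partial_{\iota_1}\cdots\partial_{\iota_s}\phi_z(h)|,
$$
where each $\iota$ runs over scalar coordinates. We call $\phi$ a *test function* if $[\phi]_r\le C_r$ for every $r$. A map into $\mathcal E$ is *tame* if its coordinates are bounded test functions, with uniform constants.

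Test functions are closed under averaging and under substitution into one another. Bounded test functions are also closed under products.

For an operator with blocks $B_{jl}$, put $|B|_{\rm row}=\max_j\sum_l|B_{jl}|$. This norm is submultiplicative, and it bounds the operator norm when $B$ is self-adjoint.

**Assumption 2 (model).** The value $\ell_z(0)$ is bounded and $\nabla\ell_z$ is tame.

We write $H=\max_j\sum_l\sup_{z,h}|\partial(\nabla\ell_z)_j/\partial h_l|$. Errors are measured by any function $\epsilon_z$ that also satisfies Assumption 2:
$$
\epsilon_{\rm tr}(\theta)=\frac1n\sum_i\epsilon_{z_i}(X_{z_i}\theta),\qquad
\epsilon_{\rm pred}(\theta)=\mathbb E_z\,\epsilon_z(X_z\theta).
$$

## III. Variational Gaussian Approximation

### A. Stationarity conditions

The variational parameters are $m\in\Theta$, $q\succeq0$ and $\chi\succ0$. Our $q$ and $\chi$ are $q/n$ and $\chi/n$ in the notation of [3].

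Let $\xi\sim\mathcal N(0,q)$ be independent of $z$. Put $u=X_z(m+\xi)$ and $\Omega_z=X_z\chi X_z^*$. A minimizer of the one-sample problem
$$
\min_\theta\ \tfrac12\langle\theta-m-\xi,\chi^{-1}(\theta-m-\xi)\rangle+\ell_z(X_z\theta)
$$
has the form $m+\xi-\chi X_z^*a_z(u)$, where
$$
a_z(u)=\nabla\ell_z\big(u-\Omega_za_z(u)\big).\tag{1}
$$
With $g=X_z^*a_z(u)$ and $J=X_z^*\nabla a_z(u)X_z$, the zero-temperature conditions of [3] are
$$
\lambda m+n\,\mathbb Eg=0,\qquad
\chi^{-1}q\chi^{-1}=n\,\mathbb E[g\otimes g],\qquad
\chi^{-1}=\lambda I+n\,\mathbb EJ.\tag{2}
$$
The predicted errors are
$$
\epsilon^{\rm VGA}_{\rm pred}=\mathbb E\,\epsilon_z(u),\qquad
\epsilon^{\rm VGA}_{\rm tr}=\mathbb E\,\epsilon_z\big(u-\Omega_za_z(u)\big).
$$

A solution is *regular* if $|\chi|_{\rm row}\le C$ and $a_z$ is tame. It is *stable* if, for a fixed $\rho\in(0,1)$,
$$
\|\mathcal R^t(I)\|\le C\rho^t\ \text{ for all }t,\qquad\text{where }\ \mathcal R(A)=n\,\mathbb E[J\chi A\chi J].
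$$
This is a uniform operator version of the replicon condition [19].

Let $\mathsf H$ be the Hessian of $\ell_z$ at the argument in (1). Differentiating (1) gives
$$
\nabla a_z=(I+\mathsf H\Omega_z)^{-1}\mathsf H,\qquad (I+\mathsf H\Omega_z)^{-1}=I-\nabla a_z\,\Omega_z.\tag{3}
$$
In particular, $\nabla a_z$ is self-adjoint.

### B. Dynamical version

Let $\theta^0$ and $B$ be deterministic, with $\max_j|\theta_j^0|\le C\sqrt n$ and $|B|_{\rm row}\le C$. For tame maps $A_z^t$, consider
$$
\theta^{t+1}=\theta^t-B(\lambda\theta^t+G^t),\qquad
G^t=\sum_iX_{z_i}^*A^t_{z_i}(X_{z_i}\theta^{\le t}).\tag{4}
$$
Here $X_z\theta^{\le t}=(X_z\theta^0,\dots,X_z\theta^t)$. Gradient descent with a fixed step $\gamma$ is the case $B=\gamma I$ and $A^t_z=\nabla\ell_z(X_z\theta^t)$.

We recursively define a Gaussian process
$$
\vartheta^t=m^t-\sum_{s<t}\chi^{ts}\zeta^s,\qquad\vartheta^0=\theta^0,
$$
independent of $z$. We also define functions of $u^{\le t}$ by
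$$
h_z^t=u^t-\sum_{s<t}X_z\chi^{ts}X_z^*a_z^s,\qquad a_z^t=A_z^t(h_z^{\le t}).\tag{5}
$$
Evaluate these at $u^s=X_z\vartheta^s$, and set
$$
b^t=n\,\mathbb E X_z^*a_z^t,\qquad
R^{ts}=n\,\mathbb E\Big[X_z^*\frac{\partial a_z^t}{\partial u^s}X_z\Big],\qquad
\mathbb E[\zeta^t\otimes\zeta^s]=n\,\mathbb E[X_z^*a_z^t\otimes X_z^*a_z^s].
$$
The $\zeta^t$ are centered and jointly Gaussian. The coefficients $m^{t+1}$ and $\chi^{t+1,s}$ are read off from
$$
\vartheta^{t+1}=\vartheta^t-B\Big(\lambda\vartheta^t+b^t+\sum_{s\le t}R^{ts}(\vartheta^s-m^s)+\zeta^t\Big).\tag{6}
$$

Assumption 1 gives $|b_j^t|\le C\sqrt n$ and $|R^{ts}_{jl}|\le K\sup|\partial a^t_j/\partial u^s_l|$. By induction, $a^t$ is tame, $|m_j^t|\le C\sqrt n$, and $\chi^{ts}$ and $R^{ts}$ have bounded row norms.

## IV. General Results

**Theorem 1 (dynamics).** Suppose Assumption 1 holds. For every iteration (4), fixed $T$ and test function $\phi$, there are $C,c>0$ such that
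$$
\mathbb E\big|\mathbb E_z\phi_z(X_z\theta^{\le T})-\mathbb E\phi_z(u^{\le T})\big|
+\mathbb E\Big|\frac1n\sum_i\phi_{z_i}(X_{z_i}\theta^{\le T})-\mathbb E\phi_z(h_z^{\le T})\Big|\le Cn^{-c}.
$$
Under Assumption 2, this gives the prediction and training errors of gradient descent for every fixed weight decay and step size.

**Theorem 2 (stable solutions).** Suppose Assumptions 1 and 2 hold, and let $(m,q,\chi)$ be a regular, stable solution of (2). The iteration (11) below, which is built from this solution, satisfies for every $t\ge1$
$$
\frac{\mathbb E\|\nabla\mathcal L(\theta^t)\|}{\sqrt n}
+\mathbb E|\epsilon_{\rm tr}(\theta^t)-\epsilon_{\rm tr}^{\rm VGA}|
+\mathbb E|\epsilon_{\rm pred}(\theta^t)-\epsilon_{\rm pred}^{\rm VGA}|
\le C\rho^{t/2}+C_tn^{-c_t}.
$$
Here $c_t>0$, and $C$ does not depend on $t$.

**Theorem 3 (global minimizer).** Suppose Assumptions 1 and 2 hold, together with one of the following:

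1. $\lambda\ge8KH$;
2. $k=1$ and every $\ell_z$ is convex.

Then (2) has a solution with $|\chi|_{\rm row}\le2/\lambda$, and every such solution is regular and stable. For any such solution and any global minimizer $\hat\theta$ of $\mathcal L$,
$$
\mathbb E|\epsilon_{\rm tr}(\hat\theta)-\epsilon_{\rm tr}^{\rm VGA}|+\mathbb E|\epsilon_{\rm pred}(\hat\theta)-\epsilon_{\rm pred}^{\rm VGA}|\longrightarrow0\qquad(n\to\infty).
$$
The convergence is uniform in $d$, $k$ and $p_{\rm data}$.

### Remark (link to Gaussian equivalence)

The field $u$ is Gaussian only conditionally on $z$. Its mean $X_zm$, its covariance $X_zqX_z^*$ and the susceptibility $\Omega_z$ keep their full dependence on the data point. The predictions therefore use more of $p_{\rm data}$ than its first two moments.

## V. Grand Canonical Formalism

We prove Theorem 1 with the training set replaced by a Poisson process $\eta$ of intensity $n\,p_{\rm data}$. Appendix A returns to exactly $n$ samples.

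### A. Calculus

Let $z,z',z'',\dots$ be fresh independent samples, with matrices $x,x',x'',\dots$. A subscript on $\mathbb E$ lists the variables being integrated. Define
$$
D_zF(\eta)=F(\eta+z)-F(\eta),\qquad
\delta(f)=\sum_{z\in\eta}f(z,\eta-z)-n\,\mathbb E_zf(z,\eta).
$$
The operator $\delta$ is the Skorohod integral. We write $D^r$ for differences at $r$ further fresh samples.

We use the following standard facts [20]. All our functionals grow at most polynomially in the number of points $|\eta|$, so their integrability conditions hold.

* **(P1)** $\mathbb E\sum_{z\in\eta}f(z,\eta-z)=n\,\mathbb Ef(z,\eta)$. Hence $\mathbb E[F\delta(f)]=n\,\mathbb E[f(z)D_zF]$.
* **(P2)** $D_z\delta(f)=f(z)+\delta(D_zf)$, and $\mathbb E|\delta(f)|^2\le n\,\mathbb E|f|^2+n^2\,\mathbb E|Df|^2$.
* **(P3)** $\operatorname{Cov}(F,F')=n\int_0^1\mathbb E[D_zF(\eta)D_zF'(\eta_\tau)]\,d\tau$. Here $\eta_\tau$ keeps each point of $\eta$ with probability $\tau$ and adds an independent Poisson process of intensity $(1-\tau)n\,p_{\rm data}$.
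* **(P4)** There are $e_r\ge0$ with $e_0=|\mathbb EF|^2$ such that $\mathbb E|F|^2=\sum e_r$, $\ n\,\mathbb E|DF|^2=\sum re_r$, and $n^2\,\mathbb E|D^2F|^2=\sum r(r-1)e_r$.

By (P4) and the Cauchy–Schwarz inequality,
$$
\mathbb E|F-\mathbb EF|^2\le n\,\mathbb E|DF|^2\le(\mathbb E|F|^2)^{1/2}\big(n\,\mathbb E|DF|^2+n^2\,\mathbb E|D^2F|^2\big)^{1/2}.\tag{7}
$$

For a random variable $Y$, write $Y\prec n^\alpha$ if $\|Y\|_{L^p}\le C_pn^\alpha$ for every $p$. Write $Y\ll n^\alpha$ if $\|Y\|_{L^p}\le C_pn^{\alpha-c_p}$ for every $p$, with $c_p>0$. For elements of $\Theta$ or $\mathcal E$, these bounds refer to each unit separately, with uniform constants.

By Hölder's inequality, the bounds multiply. Also, $Y\prec n^\alpha$ and $\mathbb E|Y|\le Cn^{\alpha-c}$ together imply $Y\ll n^\alpha$. By Minkowski's inequality, both kinds of bound survive *summable combinations*, meaning sums with deterministic weights of bounded total mass. Every sum over units below is of this kind, which is why no constant depends on $k$.

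Assumption 1 gives three rules, each also valid with $\ll$ in place of $\prec$.

* **(R1)** If $v\prec n^\alpha$ is independent of $z$, then $xv\prec n^{\alpha-1/2}$. In particular, $xMx'^\top\prec n^{-1/2}$ for deterministic $M$ with $|M|\le1$.
* **(R2)** If $c\prec n^\alpha$ takes values in $\mathbb R^P$, then $\mathbb E_z[x^\top c]\prec n^{\alpha-1/2}$.
* **(R3)** If $c(z,\eta)\prec n^\alpha$, then $\sum_{z\in\eta}x^\top c(z,\eta-z)\prec n^{\alpha+1/2}$.

Rule (R1) follows by conditioning on $v$. For (R2), use $|\mathbb E_zx^\top c|^2\le(K/n)\,\mathbb E_z|c|^2$. For (R3), put $\mathsf N=|\sum_{z\in\eta}x^\top x|$, which is $\prec1$. The squared norm of the sum is at most $\mathsf N\sum|c|^2$. Now use $(\sum|c|^2)^p\le|\eta|^{p-1}\sum|c|^{2p}$ and (P1).

### B. Influence of the samples

For a test function $\phi$, write $\Phi(z,\eta)=\phi_z(X_z\theta^{\le t}(\eta))$.

**Lemma 1.** For all fixed $t,r\ge0$, we have $D^r\theta^t\prec n^{(1-r)/2}$ and $D^r\Phi\prec n^{-r/2}$. Moreover,
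$$
D_{z'}\Phi(z)-\sum_{s,l}\partial_{s,l}\phi_z\cdot xD_{z'}\theta_l^s\prec n^{-1},\tag{8}
$$
where $\partial_{s,l}$ differentiates in unit $l$ at time $s$.

*Proof.* We first establish a chain rule: if $D^rF\prec n^{-r/2}$ for all $r\ge0$, the same holds for $\phi_z(F)$.

Interpolate the values $F(\eta+\sum_{i\in I}z_i)$, $I\subseteq\{1,\dots,r\}$, multilinearly on $[0,1]^r$. A derivative of the interpolant in $s$ distinct variables is a bounded combination of differences of order at least $s$. It is therefore $\prec n^{-s/2}$. The difference $D^r\phi_z(F)$ is the integral of the full mixed derivative of $\phi_z$ along the interpolant. Faà di Bruno's formula now gives the chain rule.

We induct on $t$. The bound on $\theta^0$ holds by assumption. Suppose the bounds on $\theta^s$ hold for $s\le t$. By (R1), $X_zD^r\theta^s\prec n^{-r/2}$. This gives the bound on $\Phi$, and Taylor's formula gives (8).

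Since $|x|^2\le K$, we also have $X_zD_zD^r\theta^s\prec n^{-r/2}$. Thus
$$
\hat A^t(z,\eta)=A_z^t\big(X_z\theta^{\le t}(\eta+z)\big)
$$
satisfies $D^r\hat A^t\prec n^{-r/2}$. Now $G^t=\sum_{z\in\eta}X_z^*\hat A^t(z,\eta-z)$, so
$$
D_{z_1}\cdots D_{z_r}G^t=\sum_{i=1}^rX_{z_i}^*\Big(\prod_{i'\ne i}D_{z_{i'}}\Big)\hat A^t(z_i,\eta)+\sum_{z\in\eta}X_z^*D^r\hat A^t(z,\eta-z).
$$
By (R3), this is $\prec n^{(1-r)/2}$. Equation (4) completes the induction. ∎

The next lemma says that the influence of a fresh sample has no preferred direction.

**Lemma 2.** Let $v$ and $c$ depend on $\eta$ and on any other variables that, jointly with $\eta$, are independent of $z'$. The scalar $c$ may also depend on $z'$.

(a) If $|v|\le1$, then $v\cdot D_{z'}\theta_j^t\prec n^{-1/2}$, uniformly in the choice of $v$.

(b) If $c\prec1$ does not depend on $z$, then $\mathbb E_{z'}[c\,D_{z'}\Phi(z)]\prec n^{-1}$.

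(c) For two test functions, $\operatorname{Cov}_\eta(\Phi(z),\tilde\Phi(z''))\prec n^{-1/2}$, with constants proportional to $[\phi]_2[\tilde\phi]_2$.

*Proof.* (a) We induct on $t$, starting from $D\theta^0=0$. Taylor's formula, Lemma 1 and (R3) give
$$
D_{z'}G_j^t-x'^\top\hat A_j^t(z',\eta)-\sum_{s,l}M^s_{jl}D_{z'}\theta_l^s\prec n^{-1/2},
\qquad M_{jl}^s=\sum_{z\in\eta}x^\top(\partial_{s,l}A^t_{z,j})\,x.
$$
The matrix $M^s_{jl}$ depends only on $\eta$, and $|M^s_{jl}|\le\mathsf N\sup|\partial_{s,l}A_j^t|$. Take the inner product with $v$. Rule (R1) handles the term containing $x'v$. The induction hypothesis, applied to the direction of $(M^s_{jl})^\top v$, handles the sum. Equation (4) then gives the claim at time $t+1$.

(b) Apply (a) with $v$ the direction of $\mathbb E_{z'}[c\,D_{z'}\theta_l^s]$. This shows that the vector is $\prec n^{-1/2}$. It is independent of $z$, so (R1) and (8) give the claim.

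(c) Use (P3). Apply (b) to the process $\eta_\tau$, with $c=\sqrt n\,D_{z'}\tilde\Phi(z'',\eta)$. Only two derivatives of each test function enter. ∎

### C. Proof of Theorem 1

Define the cavity quantities
$$
\hat a^t(z,\eta)=a_z^t(X_z\theta^{\le t}(\eta)),\qquad\hat\zeta^t=\delta(X^*\hat a^t).
$$
The last display in the proof of Lemma 1, with $\hat a^t$ in place of $\hat A^t$, and (R2) give $D^r\hat\zeta^t\prec n^{(1-r)/2}$.

We prove three statements by induction on $t$:

* **(A$_t$)** $\ e^t:=\theta^t-m^t+\sum_{s<t}\chi^{ts}\hat\zeta^s\ll n^{1/2}$.
* **(B$_t$)** $\ X_z\theta^t(\eta+z)-h_z^t(X_z\theta^{\le t}(\eta))\ll1$.
* **(C$_t$)** $\ \mathbb E_\eta\phi_z(X_z\theta^{\le t})-\mathbb E_\vartheta\phi_z(X_z\vartheta^{\le t})\ll1$, with constants proportional to $[\phi]_3$.

All three are trivial at $t=0$. Assume (A$_t$) and all statements at earlier times. The second inequality in (7) gives
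$$
De^s\ll1\qquad(s\le t).\tag{9}
$$

**Step 1: reaction to one sample.** By (9) and (P2),
$$
D_z\theta^t+\sum_{s<t}\chi^{ts}\big[X_z^*\hat a^s(z)+\delta(X^*D_z\hat a^s)\big]\ll1.
$$
Apply $X_z$. The last term becomes a summable combination of integrals $\delta(f)$, where
$$
f(z')=xMx'^\top D_z\hat a_l^s(z'),\qquad|M|\le1.
$$
Here $f\prec n^{-1}$ and $Df\prec n^{-3/2}$, so (P2) gives $\mathbb E|\delta(f)|^2\le C/n$. Also $\delta(f)\prec1$, because $D\hat\zeta^s\prec1$. Hence this term is $\ll1$. Comparison with (5) proves (B$_t$).

**Step 2: Gaussian cavity fields.** Let $F=(X_z(\theta^s-m^s))_{s\le t}$ and $F^G=(X_z(\vartheta^s-m^s))_{s\le t}$. Let $\Sigma_{\iota\kappa}(z)$ be the covariance of two scalar coordinates of $F^G$, given $z$. We claim that whenever $\sup|\psi|+[\psi]_2\le1$,
$$
\mathbb E_\eta[F_\iota\psi_z(F)]-\sum_\kappa\Sigma_{\iota\kappa}\,\mathbb E_\eta\partial_\kappa\psi_z(F)\ll1.\tag{10}
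$$

For a coordinate $\iota$ belonging to time $s$, put
$$
f_\iota(z')=-\Big[X_z\sum_{s'<s}\chi^{ss'}X_{z'}^*\hat a^{s'}(z')\Big]_\iota .
$$
Then $D^rf_\iota\prec n^{-(1+r)/2}$. By (A$_s$), (9), (R1) and (P2),
$$
F_\iota-\delta(f_\iota)\ll1,\qquad D_{z'}F_\iota-f_\iota(z')-\delta(D_{z'}f_\iota)\ll n^{-1/2}.
$$
Write $\Psi_\kappa=\partial_\kappa\psi_z(F)$. Use (P1) and then (8). Up to an error $\ll1$, the first term of (10) equals
$$
\sum_\kappa n\,\mathbb E_{\eta,z'}\Big[\Psi_\kappa f_\iota(z')\big(f_\kappa(z')+\delta(D_{z'}f_\kappa)\big)\Big].
$$
We treat the two parts separately.

*The direct part.* The difference $n\,\mathbb E_{z'}[f_\iota f_\kappa]-\Sigma_{\iota\kappa}$ is a summable combination of terms $\mathbb E_{z'}[w(z,z')\,\Delta(z',\eta)]$. The weight $w\prec1$ does not depend on $\eta$, and
$$
\Delta(z',\eta)=\varphi_{z'}(X_{z'}\theta^{<t})-\mathbb E_\vartheta\varphi_{z'}(X_{z'}\vartheta^{<t}).
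$$
Here $\varphi$ is a product of two coordinates of $a^0,\dots,a^{t-1}$.

Lemma 2(c) and (C$_{t-1}$) give $\mathbb E_\eta[\Delta(z')\Delta(z'')]\ll1$. Squaring each term and averaging over $\eta$, we obtain $n\,\mathbb E_{z'}[f_\iota f_\kappa]-\Sigma_{\iota\kappa}\ll1$.

*The crossed part.* By a second use of (P1), the part containing $\delta$ equals
$$
n^2\,\mathbb E_{\eta,z',z''}\big[D_{z''}(\Psi_\kappa f_\iota(z'))\,D_{z'}f_\kappa(z'')\big].
$$
Expand $D(\Psi f)=f\,D\Psi+\Psi\,Df+D\Psi\,Df$. We have $\Psi_\kappa\prec1$ and $D\Psi_\kappa\prec n^{-1/2}$, with constants summable in $\kappa$. Each of the three resulting terms is $\prec n^{-1/2}$, for the following reasons.

* Lemma 2(b) gives $\mathbb E_{z'}[f_\iota(z')D_{z'}\hat a^s(z'')]\prec n^{-3/2}$. Therefore $\mathbb E_{z'}[f_\iota(z')D_{z'}f_\kappa(z'')]\prec n^{-2}$. The factor $D_{z''}\Psi_\kappa$ supplies a further $n^{-1/2}$.

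* The average $\mathbb E_{z''}[D_{z''}f_\iota(z')D_{z'}f_\kappa(z'')]$ is a summable combination of products of an entry of $xMx'^\top$ and an entry of $xM'v$. Here $|M|,|M'|\le1$ and
$$
v=\mathbb E_{z''}\big[x''^\top D_{z'}\hat a_l^s(z'')\,D_{z''}\alpha(z')\big],
$$
with $\alpha$ a scalar coordinate of some $\hat a^{s'}$. By (R2), $v\prec n^{-3/2}$, and $v$ is independent of $z$. By (R1), the product is $\prec n^{-5/2}$.

* The last term is $\prec n^2\cdot n^{-1/2}\cdot n^{-1}\cdot n^{-1}$.

This proves (10).

Now differentiate $\mathbb E_{\eta,\vartheta}\phi_z(X_zm^{\le t}+\tau F+\sqrt{1-\tau^2}F^G)$ in $\tau\in(0,1)$, and integrate by parts in $F^G$. The derivative is the sum over $\iota$ of the left sides of (10), averaged over $\vartheta$, with
$$
\psi_z(\cdot)=\partial_\iota\phi_z\big(X_zm^{\le t}+\tau\,\cdot+\sqrt{1-\tau^2}F^G\big).
$$
The quantities $\sup|\psi|+[\psi]_2$ sum to at most $C[\phi]_3$. Integrating in $\tau$ proves (C$_t$).

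**Step 3: linear response.** By (B$_s$) for $s\le t$, we have $\hat A^t-\hat a^t\ll1$. Rule (R3) then gives
$$
G^t-\hat\zeta^t-n\,\mathbb E_zX_z^*\hat a^t\ll n^{1/2}.
$$
We claim that the population term is almost affine:
$$
V:=n\,\mathbb E_zX_z^*\hat a^t-b^t-\sum_{s\le t}R^{ts}(\theta^s-m^s)\ll n^{1/2}.
$$

By (R2) and Lemma 1, $V\prec n^{1/2}$. Its mean is $\ll n^{1/2}$ by (C$_t$), (R2), (A$_s$) and $\mathbb E\hat\zeta^s=0$. By (7), it remains to prove $\mathbb E|DV_j|^2\le Cn^{-c}$.

Equation (8) and (R2) give
$$
D_{z'}V_j-\sum_{s,l}T^s_{jl}D_{z'}\theta_l^s\prec n^{-1/2},\qquad T_{jl}^s=n\,\mathbb E_z[x^\top\Delta(z,\eta)\,x],
$$
where now
$$
\Delta(z,\eta)=\partial_{s,l}a^t_{z,j}(X_z\theta^{\le t})-\mathbb E_\vartheta\,\partial_{s,l}a^t_{z,j}(X_z\vartheta^{\le t}).
$$
Let $w^s_{jl}$ be the sum of $[\,\cdot\,]_3$ over the entries of $\partial_{s,l}a_j^t$. These weights are summable in $(s,l)$. The Frobenius norm satisfies
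$$
|T^s_{jl}|_F^2=n^2\,\mathbb E_{z,z''}\operatorname{tr}\big[\Delta(z)^\top xx''^\top\Delta(z'')\,x''x^\top\big].
$$
By (R1), this is at most $C(w^s_{jl})^2n$. Averaging over $\eta$ and using Lemma 2(c) and (C$_t$) improves the bound to $|T^s_{jl}|_F^2\ll(w^s_{jl})^2n$.

Finally,
$$
\mathbb E_{z'}|T^s_{jl}D_{z'}\theta_l^s|^2\le|T^s_{jl}|_F^2\,\max_{|v|=1}\mathbb E_{z'}(v\cdot D_{z'}\theta_l^s)^2,
$$
and the maximum is $\prec n^{-1}$ by Lemma 2(a). This proves the claim.

Thus $\theta^{t+1}$ obeys the linear recursion (6), with $\hat\zeta$ in place of $\zeta$, up to an error $\ll n^{1/2}$. This gives (A$_{t+1}$) and closes the induction.

**Step 4: the errors.** The mean of $\mathbb E_z\Phi$ is given by (C$_T$). Its variance is $O(n^{-1/2})$ by Lemma 2(c). This proves the statement about fresh samples.

For the training average, let $\tilde\Phi(z,\eta)=\phi_z(h_z^{\le T}(X_z\theta^{\le T}(\eta)))$. By (B$_s$) for $s\le T$ and (P1), the training average is within $Cn^{-c}$ in $L^1$ of
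$$
\frac1n\sum_{z\in\eta}\tilde\Phi(z,\eta-z)=\frac1n\delta(\tilde\Phi)+\mathbb E_z\tilde\Phi.
$$
The first term is $O(n^{-1/2})$ in $L^2$ by (P2). The second is covered by the statement about fresh samples. Appendix A completes the proof. ∎

## VI. Stationary Solutions

### A. Proof of Theorem 2

Attach to each sample an independent mark $\omega\sim\mathcal N(0,q)$, and regard it as part of $z$. In (4), choose
$$
\theta^0=m,\qquad B=\chi,\qquad A_z^0=a_z(X_z(m+\omega)),\qquad A_z^t=a_z(X_z\theta^t+\Omega_zA_z^{t-1}).\tag{11}
$$
These maps are tame, and $|m_j|\le C\sqrt n$ by (2). Theorem 1 therefore applies.

**The Gaussian process.** We claim that for $t\ge1$,
$$
\vartheta^t=m-\chi\zeta^{t-1}\sim\mathcal N(m,q),\qquad h^t=u^t-\Omega_za^{t-1},\qquad a^t=a_z(u^t).\tag{12}
$$
At time zero, (2) gives $b^0=-\lambda m$ and $\operatorname{Cov}(\chi\zeta^0)=q$. This proves the first identity for $t=1$.

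At any time, the first identity implies the other two, by (5) and (11). Then (2) gives $b^t=-\lambda m$, $R^{tt}=\chi^{-1}-\lambda I$ and $\operatorname{Cov}(\chi\zeta^t)=q$. Also $R^{ts}=0$ for $s<t$. Substituting in (6) yields the first identity at time $t+1$.

**Contraction.** Put $\xi^0=\omega$, and $\xi^t=\vartheta^t-m$ for $t\ge1$. Let $Q_t=\mathbb E[\xi^{t+1}\otimes\xi^t]$. Regarding $g$ as a function of $\xi$, we have
$$
Q_0=0,\qquad Q_t=n\,\chi\,\mathbb E[g(\xi^t)\otimes g(\xi^{t-1})]\,\chi.
$$

Suppose $0\preceq Q_{t-1}\preceq q$. Then $\xi^t$ and $\xi^{t-1}$ can be represented as a common Gaussian vector plus independent Gaussian vectors of covariance $q-Q_{t-1}$. Conditioning on $z$ (without its mark) and on the common vector shows that $0\preceq Q_t\preceq q$. The conditional Gaussian Poincaré inequality gives
$$
q-Q_t\preceq n\,\chi\,\mathbb E[J(q-Q_{t-1})J]\,\chi.
$$
Hence $\operatorname{Tr}[A(q-Q_t)]\le\operatorname{Tr}[\mathcal R(A)(q-Q_{t-1})]$ for every $A\succeq0$. Iterating, and using $\operatorname{Tr}q\le Cn$, we get
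$$
\mathbb E\|\xi^{t+1}-\xi^t\|^2=2\operatorname{Tr}(q-Q_t)\le Cn\rho^t.
$$
The map $a_z$ is Lipschitz and $\mathbb E\|X_zv\|^2\le K\|v\|^2/n$. Therefore
$$
\mathbb E\|a^t-a^{t-1}\|^2\le C\rho^t.\tag{13}
$$
Here and in the rest of this proof, $C$ does not depend on $t$.

**The errors.** The function $\epsilon_z$ is a test function and is Lipschitz for $\|\cdot\|$. Theorem 1, (12) and (13) give both error bounds.

**The gradient.** In the Poisson model, (A$_t$) and (A$_{t+1}$) give
$$
\theta^{t+1}-\theta^t+\chi\,\delta\big(X^*(\hat a^t-\hat a^{t-1})\big)\ll n^{1/2}.
$$
For any $c(z,\eta)\in\mathcal E$, the definition of $\delta$ gives
$$
\|\delta(X^*c)\|^2\le2\mathsf N\sum_{z\in\eta}\|c(z,\eta-z)\|^2+2Kn\,\mathbb E_z\|c(z,\eta)\|^2.
$$
We have $\mathsf N\le K$ outside an event of probability $O(n^{-p})$ for every $p$. Moreover, $\|a^t-a^{t-1}\|^2$ is a test function. So (P1), (C$_t$) and (13) imply
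$$
n^{-1}\,\mathbb E\|\theta^{t+1}-\theta^t\|^2\le C\rho^t+C_tn^{-c_t}.
$$
By Appendix A, the same bound holds for exactly $n$ samples.

Write $A_i^t$ for the value of $A^t_{z_i}$ along the iteration. Equations (1) and (11) give
$$
A_i^t=\nabla\ell_{z_i}\big(X_{z_i}\theta^t+\Omega_{z_i}(A_i^{t-1}-A_i^t)\big).
$$
Together with (4), this yields
$$
\|\nabla\mathcal L(\theta^t)\|\le\|\chi^{-1}\|\,\|\theta^{t+1}-\theta^t\|+C\Big(\mathsf N\sum_i\|A_i^t-A_i^{t-1}\|^2\Big)^{1/2},
$$
where $\mathsf N$ now refers to the $n$ samples. The norm $\|\chi^{-1}\|$ is bounded by (2). Theorem 1 and (13) bound the last sum. ∎

### B. Proof of Theorem 3

Take any $m$, any $q\succeq0$, and any $\chi\succeq0$ with $|\chi|_{\rm row}\le2/\lambda$.

**Case 1.** Equation (1) is a contraction with factor at most $2KH/\lambda\le1/4$. Expand (3) in a Neumann series. The blocks of $\nabla a_z$ are then dominated by a deterministic matrix with row sums at most $4H/3$. Thus
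$$
|n\,\mathbb EJ|_{\rm row}\le\frac\lambda6,\qquad\|\mathcal R(I)\|\le\Big(K\cdot\frac{4H}3\cdot\frac2\lambda\Big)^2\le\frac19 .
$$

**Case 2.** Equation (1) has a unique solution by convexity. Equation (3) becomes
$$
\nabla a_z=\mathsf H^{1/2}(I+\mathsf H^{1/2}\Omega_z\mathsf H^{1/2})^{-1}\mathsf H^{1/2}.
$$
Hence $0\preceq\nabla a_z\Omega_z\nabla a_z\preceq\nabla a_z\preceq HI$, and $0\preceq n\,\mathbb EJ\preceq KHI$.

**Existence.** In both cases, $(\lambda I+n\,\mathbb EJ)^{-1}$ is positive definite with row norm at most $2/\lambda$. Let $\bar g$ be a uniform bound on $\|X_z^*\nabla\ell_z\|$. The continuous map
$$
(m,q,\chi)\mapsto\Big(-\frac n\lambda\mathbb Eg,\ \ n\chi\,\mathbb E[g\otimes g]\chi,\ \ (\lambda I+n\,\mathbb EJ)^{-1}\Big)
$$
preserves the compact convex set
$$
\|m\|\le n\bar g/\lambda,\qquad q,\chi\succeq0,\qquad\operatorname{Tr}q\le4n\bar g^2/\lambda^2,\qquad|\chi|_{\rm row}\le2/\lambda.
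$$
Brouwer's theorem gives a solution of (2). Its one-sample problem is strictly convex, so (1) describes the minimizer.

**Regularity.** In both cases, (3) shows that the blocks of $(I+\mathsf H\Omega_z)^{-1}$ are dominated by a deterministic matrix with bounded row sums. Differentiate (1) $r$ times. This expresses $(I+\mathsf H\Omega_z)\partial^ra_z$ through derivatives of $\nabla\ell_z$ and lower derivatives of $a_z$. By induction on $r$, the map $a_z$ is tame.

**Stability.** The map $\mathcal R$ preserves the semidefinite order. In case 1, this gives $\|\mathcal R^t(I)\|\le9^{-t}$. In case 2,
$$
\mathcal R(\chi^{-1})=n\,\mathbb E[J\chi J]\preceq n\,\mathbb EJ=\chi^{-1}-\lambda I\preceq\frac{KH}{\lambda+KH}\,\chi^{-1}.
$$
Since $\lambda I\preceq\chi^{-1}\preceq(\lambda+KH)I$, stability follows.

**The minimizer.** On the event $\mathsf N\le K$, the function $\mathcal L$ is $\lambda/2$-strongly convex. Thus $\|\hat\theta-\theta^t\|\le(2/\lambda)\|\nabla\mathcal L(\theta^t)\|$. On the same event, both errors are $Cn^{-1/2}$-Lipschitz in $\theta$.

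The complementary event contributes $o(1)$, because every critical point has norm at most $Cn$. Apply Theorem 2, let $n\to\infty$, and then let $t\to\infty$. ∎

## VII. Application to Neural Networks

Let $z=(r,y)$ with input $r\in\mathbb R^{d_0}$. Fix a depth $L\ge2$ and take arbitrary widths $k_1,\dots,k_{L-1}$. Consider the network
$$
s_j^{(1)}=\sigma\Big(\frac{w_j\cdot r}{\sqrt n}\Big),\qquad
s_i^{(l+1)}=\sigma\Big(\frac1{k_l}\sum_j\tau(v^{(l)}_{ij})\,s_j^{(l)}\Big),\qquad
f=\frac1{k_{L-1}}\sum_j\tau(v_j)\,s_j^{(L-1)}.
$$
The functions $\sigma$ and $\tau$ are bounded, as are their derivatives of every order. For example, $\tau$ can be the identity on a large fixed interval.

The loss is $c(y,f)$. We require $c$ and each of its derivatives in $f$ to be bounded on bounded sets of $f$, uniformly in $y$. Logistic loss qualifies, as does squared loss with bounded labels.

All layers are trained, and the parameter is the displacement from arbitrary deterministic initial weights. Take $P=2$, $d=d_0+1$ and
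$$
x=\frac1{\sqrt n}\begin{pmatrix}r^\top&0\\0&1\end{pmatrix}.
$$
Each first-layer neuron is a unit with $\theta_j=(w_j-w_j^0,0)$. Each later weight is a unit with $\theta_j=(0,\sqrt n(v-v^0))$. The loss does not depend on the coordinates shown as zero.

Give each layer total mass $1/L$, spread uniformly over its units. When $d_0\asymp n$, the penalty in $\mathcal L/n$ is then comparable to $\lambda$ times the sum over layers of the mean squared displacement of a weight.

**Corollary 4.** Suppose $d_0\le Cn$, $|r|^2\le Cn$, and $\mathbb E\exp((r\cdot v)^2/C)\le2$ for all unit vectors $v$. Then Theorems 1 and 2, and case 1 of Theorem 3, apply to this network. All constants, including the threshold $8KH$, are independent of $n$, the widths, the initial weights and the law of $(r,y)$ subject to these bounds.

*Proof.* Only the last bound in Assumption 1 needs an argument. For a fixed unit vector $v$, Markov's inequality gives
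$$
\mathbb P\Big(\sum_{i\le2n}(r_i\cdot v)^2>K'n\Big)\le2^{2n}e^{-K'n/C}.
$$
Take $K'$ large and apply a union bound over a $1/4$-net of size $9^{d_0}$.

For Assumption 2, every activation is built from bounded test functions by products, averages and smooth compositions. It is therefore a bounded test function.

Backpropagation gives $\partial f/\partial s_j^{(l)}=\beta_j^{(l)}/k_l$, where
$$
\beta_j^{(L-1)}=\tau(v_j),\qquad\beta_j^{(l)}=\frac1{k_{l+1}}\sum_i\beta_i^{(l+1)}\sigma_i'\,\tau(v_{ij}^{(l)}).
$$
Here $\sigma_i'$ is evaluated at the preactivation of neuron $i$. The $\beta_j^{(l)}$ are bounded test functions for the same reason.

After division by $\mu_j$, each nonzero coordinate of $\nabla\ell_z$ is $L\,\partial_fc$ times one of
$$
\beta_j^{(1)}\sigma_j',\qquad\beta_i^{(l+1)}\sigma_i'\,\tau'(v_{ij}^{(l)})\,s_j^{(l)},\qquad\tau'(v_j)\,s_j^{(L-1)}.
$$
So $\nabla\ell_z$ is tame. ∎

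The class of input laws in Corollary 4 is closed under arbitrary mixtures. It includes, for example, data supported on a union of any number of different subspaces with input-dependent scales, provided each component satisfies the stated bounds.

## VIII. Summary and Conclusion

We have shown that the parameter-space VGA is asymptotically exact for a class of nonlinear models on general light-tailed data, uniformly in the width. Its dynamical version describes any fixed number of gradient steps. Its regular, stable solutions are realized by approximate critical points. It describes the global minimizer above a fixed weight decay, and at every weight decay for convex losses of bounded rank.

Several questions remain. For nonconvex losses at small weight decay, we do not prove that a stable solution exists, or that the points in Theorem 2 are local or global minima. Our assumptions exclude covariance spikes that grow with $n$, and they do not cover layers of diverging width normalized by the square root of the width. Finally, all results concern zero temperature, and the Gibbs posterior at finite temperature remains to be treated.

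## Appendix A: Return to the canonical ensemble

Build both training sets from one i.i.d. sequence, using its first $n$ and its first $N\sim\mathrm{Poisson}(n)$ terms. Let $\mathsf N_+=|\sum_{i\le\max(n,N)}x_i^\top x_i|$, which is $\prec1$. Let $\Delta_t$ be the largest distance between corresponding units of the two iterations up to time $t$.

The inequality $|\sum x_i^\top c_i|^2\le\mathsf N_+\sum|c_i|^2$ and tameness give
$$
\Delta_{t+1}\le C(1+\mathsf N_+)\Delta_t+C(\mathsf N_+|N-n|)^{1/2}.
$$
Hence $\Delta_T\prec n^{1/4}$. The same inequality gives $\max_j|\theta_j^t|\prec n^{1/2}$ for both iterations.

The averages over a fresh sample therefore differ by at most $C\Delta_T/\sqrt n$. The common samples contribute at most $C(\mathsf N_+/n)^{1/2}\Delta_T$ to the difference of the training averages. The remaining samples contribute at most
$$
\frac Cn\Big(|N-n|+(\mathsf N_+|N-n|)^{1/2}\max_{j,\,t\le T}|\theta_j^t|\Big).
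$$
All three bounds are $\prec n^{-1/4}$. ∎
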